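# A Short Convergence Proof for a Spectral Three-Term Conjugate Gradient Method and a Counterexample for One of Its Variants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Liu, Mei, Li and Yang state that their random spectral three-term conjugate gradient method, with strong Wolfe steps, satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. Under these assumptions we prove the stronger conclusion $\lim\|g_k\|=0$ for the first of their two spectral parameters, from one estimate on two consecutive iterations. The same estimate covers the second parameter if the objective is uniformly convex, or if the random parameter equals the squared cosine that it replaces, as their analysis assumes. With neither condition, the statement is false for the second parameter, and we give a smooth planar counterexample. A further short argument proves $\liminf\|g_k\|=0$ for both parameters once the method is truncated and sufficient descent is enforced.

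**Keywords:** Spectral three-term conjugate gradient; Global convergence; Strong Wolfe conditions; Counterexample

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable. Spectral conjugate gradient (CG) methods [1] solve it by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.\tag{2}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Cao et al. [2] introduced the RSTTCG algorithm, in which $d_0=-g_0$ and

$$d_{k+1}=-\theta_kg_{k+1}+\beta_ks_k+\gamma_ky_k,\qquad
\beta_k=\frac{y_k^{\mathrm T}g_{k+1}}{2s_k^{\mathrm T}y_k}-t_k\frac{s_k^{\mathrm T}g_{k+1}}{s_k^{\mathrm T}y_k},\qquad
\gamma_k=\frac{s_k^{\mathrm T}g_{k+1}}{2s_k^{\mathrm T}y_k}.\tag{3}$$

Here $t_k$ depends on a random number $p_k$, and two rules for $\theta_k$ give the variants RSTTCG1 and RSTTCG2. Their main result [2, Theorem 3.2] asserts that $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous. For uniformly convex $f$ they assert $\lim\|g_k\|=0$ [2, Theorem 3.1].

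The argument in [2], which is the only one we know, follows Gilbert and Nocedal [3]. It passes through six lemmas and Property (\*), and refers to [3] for the final contradiction. It also uses three things that appear neither in the algorithm nor in the main theorem:

1. the identity $p_k=\cos^2\langle s_k,y_k\rangle$, from Lemma 2.1 of [2] onward;
2. a constant of uniform convexity, in Lemma 3.4 of [2];
3. the replacement of $\beta_k$ by $\max\{\beta_k,0\}$, with sufficient descent taken to persist, in Lemma 3.3 of [2].

We show that any one of these suffices, that RSTTCG1 needs none of them, and that for RSTTCG2 they cannot all be dropped.

The closest precedent for our main estimate is due to Dai et al. [4]. They avoided the sufficient descent condition for two-term CG methods by using the strong Wolfe conditions to combine two consecutive terms of Zoutendijk's series. See [5] for a recent use of this idea. Our treatment of the truncated method condenses the slowly turning directions argument of [3] and the arithmetic–geometric mean argument of Hager and Zhang [6].

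Cycling counterexamples go back to Powell [7] and Dai [8]. Diao [9] recently gave a planar example for the Hestenes–Stiefel and BFGS methods, with geometrically decaying turning angles and unbounded level sets. Our orbit is of this general type, but it is bounded and obeys Eq. (3). We realize it by disjoint local corrections to a fixed function, a standard device also used by Liu et al. [10].

Under the assumptions of [2], our results are the following.

◇ We prove $\lim\|g_k\|=0$ for RSTTCG1 on general functions, and for RSTTCG2 under item 1 or item 2. The proof is direct and uses no sufficient descent condition, truncation or Property (\*).

◇ We prove $\liminf\|g_k\|=0$ on general functions for both variants with truncation and enforced sufficient descent.

◇ The one remaining case of [2, Theorem 3.2] is unmodified RSTTCG2 with freely chosen $p_k$ on a general function. We show that the statement is false in this case.

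Section 2 recalls the algorithm and isolates the property of $\theta_k$ that we need. Section 3 contains the convergence proofs, Section 4 the counterexample, and Section 5 the conclusion.

## 2 Motivation and Algorithm

Fix $0<\underline m<\overline m<\frac12$ and $0<\rho<\sigma<1$, and put

$$\underline\theta=\frac{1-\underline m}{2(1-\overline m)}\in\left(\tfrac12,1\right).$$

The two spectral parameters of [2] are

$$\theta_k=\max\Big\{\underline\theta,\frac{\|s_k\|^2}{s_k^{\mathrm T}y_k}\Big\}\quad(\text{RSTTCG1}),\qquad
\theta_k=\max\Big\{\underline\theta,\frac{s_k^{\mathrm T}y_k}{\|y_k\|^2}\Big\}\quad(\text{RSTTCG2}).\tag{4}$$

With $\chi_k=\|y_k\|/\|s_k\|$ and $p_k\in[\underline m,\overline m]$, the remaining parameter is

$$t_k=1+\frac{\theta_k\chi_k}{\sqrt{p_k}}+(1-2\theta_k)\sqrt{p_k}\,\chi_k.\tag{5}$$

The distribution of $p_k$ plays no role below. Since $p_k<\frac12<\theta_k$, we have

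$$0<t_k\le\theta_k\big(2+\chi_k/\sqrt{\underline m}\big).\tag{6}$$

**RSTTCG Algorithm** ([2], with stopping tolerance zero)

**Step 0.** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Choose $\alpha_k>0$ so that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\,g_k^{\mathrm T}s_k,\qquad |g_{k+1}^{\mathrm T}s_k|\le-\sigma g_k^{\mathrm T}s_k.\tag{7}$$

**Step 3.** Choose $p_k\in[\underline m,\overline m]$ and form $d_{k+1}$ from Eqs. (3)–(5). Increase $k$ by one and return to Step 1.

As in [2], the convergence theorems concern infinite sequences generated by the algorithm. Every such sequence has $g_k^{\mathrm T}s_k<0$. Indeed, Eq. (7) gives $g_k^{\mathrm T}s_k\le0$, and equality would give $s_k^{\mathrm T}y_k=0$, leaving $d_{k+1}$ undefined. Hence the slope

$$a_k:=-\frac{g_k^{\mathrm T}d_k}{\|d_k\|}=-\frac{g_k^{\mathrm T}s_k}{\|s_k\|}$$

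is positive, and Eq. (7) yields

$$|s_k^{\mathrm T}g_{k+1}|\le a_k\|s_k\|,\qquad s_k^{\mathrm T}y_k\ge(1-\sigma)a_k\|s_k\|>0.\tag{8}$$

The difficulty with Eq. (3) is that the denominator $s_k^{\mathrm T}y_k$ may be small. The line search is unaffected by positive rescaling, so we may study $d_{k+1}/\theta_k$ instead. The denominator then becomes $\theta_ks_k^{\mathrm T}y_k$, which the next lemma bounds from below.

**Lemma 2.1** Suppose that one of the following holds:

(a) the variant is RSTTCG1;

(b) $f$ is uniformly convex on a set containing the iterates, so that $s_k^{\mathrm T}y_k\ge\mu\|s_k\|^2$ for some $\mu>0$;

(c) $\cos^2\langle s_k,y_k\rangle\ge\underline m$ for all $k$, as is the case when $p_k=\cos^2\langle s_k,y_k\rangle$.

Then there is a constant $K$ such that

$$\|s_k\|^2\le K\,\theta_k\,s_k^{\mathrm T}y_k\qquad\text{for all }k.\tag{9}$$

**Proof** Take $K=1$ in case (a) and $K=2/\mu$ in case (b). For RSTTCG2 in case (c), take $K=1/\underline m$, because

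$$\theta_ks_k^{\mathrm T}y_k\ge\frac{(s_k^{\mathrm T}y_k)^2}{\|y_k\|^2}=\|s_k\|^2\cos^2\langle s_k,y_k\rangle.\qquad\square$$

## 3 Convergence Analysis

We use the two assumptions of [2].

**Assumption (i).** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption (ii).** On a neighborhood of $\Omega$, $\nabla f$ is Lipschitz continuous with constant $L$.

The letter $C$ denotes positive constants independent of $k$. The first lemma contains Zoutendijk's classical argument (see [11, Theorem 3.2]).

**Lemma 3.1** Under Assumptions (i) and (ii), the sequences $s_k$, $g_k$, $y_k$, $\gamma_k$ and $t_k/\theta_k$ are bounded. Moreover, $(1-\sigma)a_k\le L\|s_k\|$ and $a_k\to0$.

**Proof** By Eq. (7) the iterates stay in the compact set $\Omega$, which bounds $s_k$, $g_k$ and $y_k$. Eq. (8) bounds $\gamma_k$, and Eq. (6) with $\chi_k\le L$ bounds $t_k/\theta_k$. Next, $(1-\sigma)a_k\|s_k\|\le s_k^{\mathrm T}y_k\le L\|s_k\|^2$. Therefore

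$$f(x_k)-f(x_{k+1})\ge\rho a_k\|s_k\|\ge\frac{\rho(1-\sigma)}{L}\,a_k^2.$$

The left side tends to zero, since $f(x_k)$ decreases and is bounded below. □

**Theorem 3.1** Let Assumptions (i) and (ii) hold, and let $\{x_k\}$ be an infinite sequence generated by the RSTTCG algorithm. In each of the cases (a), (b), (c) of Lemma 2.1,

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof** Put

$$v_k=\frac{d_{k+1}}{\theta_k},\qquad h_k=\frac{\|s_k\|\|y_k\|}{\theta_k\,s_k^{\mathrm T}y_k},$$

and write $g=g_{k+1}$. Eq. (3) reads

$$v_k=-g+\frac{(y_k^{\mathrm T}g)s_k+(s_k^{\mathrm T}g)y_k}{2\theta_k\,s_k^{\mathrm T}y_k}-2\gamma_k\frac{t_k}{\theta_k}s_k.\tag{10}$$

The middle term has norm at most $h_k\|g\|$, and the other two are bounded by Lemma 3.1. Hence

$$\|v_k\|\le C(1+h_k).\tag{11}$$

Now take the inner product of Eq. (10) with $-g$. The left side becomes $a_{k+1}\|v_k\|$. The middle term contributes $-2\gamma_ky_k^{\mathrm T}g/\theta_k$. The last term contributes a nonnegative amount, since $t_k>0$ and $\gamma_ks_k^{\mathrm T}g\ge0$. Thus

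$$\|g\|^2\le a_{k+1}\|v_k\|+\frac{2|\gamma_k|\|y_k\|}{\theta_k}\|g\|\le a_{k+1}\|v_k\|+a_kh_k\|g\|,\tag{12}$$

where the second inequality is $|s_k^{\mathrm T}g|\le a_k\|s_k\|$ from Eq. (8).

Finally, Eq. (9) and $\|y_k\|\le L\|s_k\|$ give $h_k\le LK$. Eqs. (11) and (12) and Lemma 3.1 then give

$$\|g_{k+1}\|^2\le C(a_k+a_{k+1})\longrightarrow0.\qquad\square$$

Case (b) is [2, Theorem 3.1]. Case (c) gives [2, Theorem 3.2] for both variants under the identity for $p_k$ used there. Case (a) gives it for RSTTCG1 with arbitrary $p_k\in[\underline m,\overline m]$. This completes the main proof, which depends on nothing below.

**Remark 3.1** Whether Step 2 can always be performed is a separate question. A strong Wolfe step exists along any descent direction of a continuously differentiable function that is bounded below [11, Lemma 3.1]. If $p_k=\cos^2\langle s_k,y_k\rangle$, descent is automatic, as observed in [2]. Indeed, in that case

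$$t_ks_k^{\mathrm T}y_k=s_k^{\mathrm T}y_k+\big[\tfrac12+(\theta_k-\tfrac12)(1-2p_k)\big]\|y_k\|^2\ge\tfrac12\|y_k\|^2,$$

and so

$$-g_{k+1}^{\mathrm T}d_{k+1}\ge(\theta_k-\tfrac12)\|g_{k+1}\|^2+\tfrac12\|g_{k+1}-2\gamma_ky_k\|^2.$$

For freely chosen $p_k$ we do not claim automatic descent. One may reset $d_{k+1}=-\theta_kg_{k+1}$ whenever descent fails. Eqs. (11) and (12) hold trivially at such a step, so Theorem 3.1 is unaffected.

We turn to the truncation used in [2, Lemma 3.3]. Fix $c\in(0,\frac12]$. Let RSTTCG$^+$ be the algorithm whose Step 3 sets

$$d_{k+1}=-\theta_kg_{k+1}+\max\{\beta_k,0\}s_k+\gamma_ky_k\tag{13}$$

and resets $d_{k+1}=-\theta_kg_{k+1}$ if this vector violates

$$-g_{k+1}^{\mathrm T}d_{k+1}\ge c\|g_{k+1}\|^2.\tag{14}$$

Eq. (14) then holds at every step. If the truncated directions already satisfy it, as [2] supposes, no reset occurs.

**Theorem 3.2** Let Assumptions (i) and (ii) hold. For either rule in Eq. (4) and arbitrary $p_k\in[\underline m,\overline m]$, every infinite sequence generated by RSTTCG$^+$ satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

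**Proof** Lemma 3.1 holds with the same proof. Eqs. (11) and (12) did not use Eq. (9), and they also hold for the two new forms $v_k=-g_{k+1}+\gamma_ky_k/\theta_k$ and $v_k=-g_{k+1}$.

Suppose that $\|g_k\|\ge\tau>0$ for all $k$. By Eq. (14) and the first inequality in Eq. (12),

$$a_{k+1}\|v_k\|\ge\max\{c\tau^2/\theta_k,\ \tau^2-C/\theta_k\}\ge\eta,\tag{15}$$

where $\eta=\min\{c\tau^4/(2C),\,\tau^2/2\}>0$. By Lemma 3.1 and Eq. (8), both $1$ and $h_k$ are at most $C\|s_k\|/a_k$. Eqs. (11) and (15) therefore give a constant $M$ with

$$a_k\le M\|s_k\|\,a_{k+1}.\tag{16}$$

Let $u_k=s_k/\|s_k\|$. We can write $v_k=w_k+b_ku_k$ with $w_k$ bounded and $b_k\ge0$. Since $u_{k+1}=v_k/\|v_k\|$ and $\big|b_k-\|v_k\|\big|\le\|w_k\|$, Eq. (15) gives

$$\|u_{k+1}-u_k\|\le2\|w_k\|/\|v_k\|\le Ca_{k+1}\to0.$$

Let $D$ be the diameter of $\Omega$, and fix a positive integer $N\ge2MD$. For all large $k$ we have $u_k^{\mathrm T}u_i\ge\frac12$ whenever $k\le i<k+N$. Hence

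$$\sum_{i=k}^{k+N-1}\|s_i\|\le2u_k^{\mathrm T}(x_{k+N}-x_k)\le2D.$$

Eq. (16) and the arithmetic–geometric mean inequality now give $a_k\le(2MD/N)^Na_{k+N}\le a_{k+N}$ for all large $k$. This contradicts $0<a_k\to0$. □

## 4 A Counterexample

We now show that Assumptions (i) and (ii) alone do not suffice for unmodified RSTTCG2.

**Theorem 4.1** Let $0<\underline m<\overline m<\frac12$ and $0<\rho<\sigma<1$. There are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying Assumptions (i) and (ii), and stepsizes satisfying Eq. (7), for which RSTTCG2 generates an infinite sequence with $\|g_k\|\ge1$ for all $k$. The sequence is the same for every choice of $p_k\in[\underline m,\overline m]$.

The proof first prescribes points, values and gradients that obey the algorithm, and then interpolates them.

### 4.1 The Iterates

*Angles.* Let $\ell_k=1,100,10$ for $k\equiv0,1,2\pmod 3$, respectively. The corresponding ratios $q_k=\ell_{k+1}/\ell_k$ are $100,\frac1{10},\frac1{10}$. Define

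$$\delta_0=\frac\pi2,\qquad \delta_{k+1}=\arctan\frac{2\underline\theta\sin\delta_k}{q_k-\cos\delta_k}.\tag{17}$$

Since $\underline\theta<1$, we have $0<\delta_1\le\frac1{50}$ and the following two facts.

- If $q_k=\frac1{10}$ and $0<|\delta_k|\le\frac12$, the denominator is below $-\frac12$. So $\delta_{k+1}$ has the sign opposite to $\delta_k$, and $|\delta_{k+1}|\le4|\delta_k|$.
- If $q_k=100$, then $\delta_{k+1}$ has the sign of $\delta_k$, and $|\delta_{k+1}|\le\frac2{99}|\delta_k|$.

As $4\cdot4\cdot\frac2{99}<\frac13$, induction gives, for $j\ge0$,

$$0<\delta_{3j+1}\le\tfrac1{50}3^{-j},\qquad0<-\delta_{3j+2}\le\tfrac4{50}3^{-j},\qquad0<\delta_{3j+3}\le\tfrac{16}{50}3^{-j}.\tag{18}$$

For $k\ge-1$ set

$$\varphi_k=\sum_{j>k}\delta_j,\qquad e_k=(\cos\varphi_k,\sin\varphi_k),\qquad n_k=(-\sin\varphi_k,\cos\varphi_k).$$

By Eq. (18), $|\varphi_k|\le\frac{21}{50}\cdot\frac32<\frac\pi4$ for $k\ge0$.

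*Points, gradients and values.* For $k\ge0$ put

$$\xi_k=(k\bmod3)+\frac1{k+4},\qquad\lambda_k=\frac{\xi_{k+1}-\xi_k}{\cos\varphi_k},\qquad z_k=-\sum_{j\ge k}\lambda_j\sin\varphi_j,$$

and let $x_k=(\xi_k,z_k)$. Then $s_k=\lambda_ke_k$ and $|\lambda_k|\le3\sqrt2$, and $\lambda_k$ has the sign of $\delta_k$. Prescribe

$$g_k=\ell_kn_{k-1}=\ell_k(\cos\delta_k\,n_k-\sin\delta_k\,e_k),\qquad f_k=\sum_{j\ge k}\lambda_j\ell_j\sin\delta_j.\tag{19}$$

By Eq. (18), these series converge and

$$|z_k|+|f_k|+\|g_k-(0,\ell_k)\|=O(3^{-k/3}).\tag{20}$$

*The data obey the algorithm.* From Eq. (19),

$$f_{k+1}-f_k=g_k^{\mathrm T}s_k=-\lambda_k\ell_k\sin\delta_k<0,\qquad g_{k+1}^{\mathrm T}s_k=0.$$

Thus Eq. (7) holds for the prescribed values. Also $\gamma_k=0$, and $t_k$ drops out of Eq. (3), so $p_k$ has no effect.

Since $\|y_k\|\ge|\ell_{k+1}-\ell_k|\ge9$, we have $s_k^{\mathrm T}y_k/\|y_k\|^2\le3\sqrt2/9<\frac12$. Hence RSTTCG2 selects $\theta_k=\underline\theta$. Eqs. (3), (19) and (17) give

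$$d_{k+1}=\ell_{k+1}\Big(\frac{q_k-\cos\delta_k}{2\sin\delta_k}\,e_k-\underline\theta\,n_k\Big)
=\underline\theta\,\ell_{k+1}(\cot\delta_{k+1}\,e_k-n_k)
=\frac{\underline\theta\,\ell_{k+1}}{\sin\delta_{k+1}}\,e_{k+1}.$$

Moreover, $d_0=-g_0=e_0$. Because $\lambda_k$ and $\delta_k$ have the same sign, each $s_k$ is a positive multiple of $d_k$, as required.

### 4.2 The Objective Function

Write $x=(\xi,z)$ and let $Z=1+\sup_k|z_k|$. The three rectangles

$$R_j=[j-\tfrac14,\,j+\tfrac12]\times[-Z,Z],\qquad j=0,1,2,$$

are disjoint. Choose $F\in C^\infty(\mathbb R^2)$ equal to $\ell_jz$ on $R_j$ and to $\|x\|^2$ outside a large disc.

Let $B_k$ be the closed disc with center $x_k$ and radius $r_k=\frac12(k+5)^{-2}$. It lies in $R_{k\bmod3}$. These discs are pairwise disjoint, since for $i>k$ with $i\equiv k\pmod3$,

$$|\xi_i-\xi_k|\ge\frac1{k+4}-\frac1{k+5}>r_k+r_i.$$

Let $\psi$ be a smooth function that equals $1$ near the origin and is supported in the unit disc. Define

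$$f(x)=F(x)+\sum_{k\ge0}\psi\Big(\frac{x-x_k}{r_k}\Big)\big[f_k+g_k^{\mathrm T}(x-x_k)-\ell_kz\big].\tag{21}$$

The bracket is affine. By Eq. (20), its gradient and its value at $x_k$ are $O(3^{-k/3})$. For each fixed $i\ge0$, the derivatives of order $i$ of the $k$th term are therefore $O\big((k+5)^{2i}3^{-k/3}\big)$, uniformly in $x$. These bounds are summable, so $f\in C^\infty(\mathbb R^2)$.

Near $x_k$ we have $f(x)=f_k+g_k^{\mathrm T}(x-x_k)$, so $f$ has the prescribed values and gradients. Outside a large disc $f(x)=\|x\|^2$, so its level sets and its Hessian are bounded. Assumptions (i) and (ii) follow. By Section 4.1, $\{x_k\}$ is generated by RSTTCG2 applied to $f$, and $\|g_k\|=\ell_k\ge1$. This proves Theorem 4.1. □

In this example $\cos\langle s_k,y_k\rangle\to0$, and $\beta_k<0$ at two steps out of three, in agreement with Theorems 3.1 and 3.2. The stepsizes are admissible in Step 2. We do not claim that a particular line search routine would return them.

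## 5 Conclusion

Under Assumptions (i) and (ii), dividing the search direction by the spectral parameter reduces the convergence of RSTTCG1 to the estimate $\|g_{k+1}\|^2\le C(a_k+a_{k+1})$. The whole gradient sequence then tends to zero. The same estimate applies to RSTTCG2 for uniformly convex functions, and under the identity for $p_k$ used in [2]. With freely chosen $p_k$, RSTTCG2 can fail on a smooth nonconvex function, so [2, Theorem 3.2] is false in that case. Truncation with enforced sufficient descent restores its conclusion.

## References

[1] E. G. Birgin and J. M. Martínez, "A spectral conjugate gradient method for unconstrained optimization," *Appl. Math. Optim.*, vol. 43, no. 2, pp. 117–128, 2001.

[2] M. Y. Cao, S. Q. Liu, R. B. Mei, Z. X. Li, and Y. T. Yang, "A new spectral three-term conjugate gradient method for unconstrained optimization and its application," *Acadlore Trans. Appl. Math. Stat.*, vol. 2, no. 4, pp. 252–264, 2024.

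[3] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM J. Optim.*, vol. 2, no. 1, pp. 21–42, 1992.

[4] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. X. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM J. Optim.*, vol. 10, no. 2, pp. 345–358, 1999.

[5] L. R. Lucambio Pérez and L. F. Prudente, "On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization," arXiv:2611.37617, 2026.

[6] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM J. Optim.*, vol. 16, no. 1, pp. 170–192, 2005.

[7] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066. Berlin: Springer, 1984, pp. 122–141.

[8] Y. H. Dai, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, vol. 13, no. 3, pp. 693–701, 2002.

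[9] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[10] B. Liu, Z. Wang, Z. Wen, Y. Yuan, and L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.

[11] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. New York: Springer, 2006.
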